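# How Far Beyond Matérn? On What Freely Placed Observations Reveal About the Confluent Hypergeometric Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Confluent Hypergeometric (CH) covariance is a continuous mixture of Matérn covariances whose tail decays like $h^{-2\alpha}$. We ask how much of this tail can be learned from $n$ noise-free observations of a zero-mean Gaussian field, placed anywhere in $\mathbb R^d$. The answer is governed by $\kappa=\max(2\alpha,4\alpha-d)$. A sum of $(1+o(1))(\log n)^2/(4\pi^2\kappa)$ Matérn covariances is asymptotically indistinguishable from a given CH covariance under every design, including sequential ones. The constant is sharp. One clustered design detects all sums that are shorter by a fixed proportion, provided their smoothness parameters exceed a fixed value by nonnegative integers. Next, consider Matérn mixtures with tail index in $[\alpha_L,\alpha]$ and a second-order tail condition of order $\rho\le2$. For $\alpha\ne d/2$, the minimax rate for the index over all fixed designs is $n^{-\rho/(2\rho+\kappa)}$, and sequential sampling gains at most a logarithmic factor. When $\alpha<d/2$, the unit lattice is strictly suboptimal for both problems.

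## 1 Introduction

Kriging across a large gap depends on the covariance at long distances, where the Matérn class decays exponentially. Ma and Bhadra (2023) mixed the Matérn covariance over its range and obtained the Confluent Hypergeometric (CH) class. It keeps the Matérn smoothness parameter $\nu$ and has a tail of order $h^{-2\alpha}$.

A fixed bounded domain cannot reveal this tail with certainty. For $d\le3$ and $\alpha>d/2$, their Theorem 4 shows that a CH field is equivalent there to a single Matérn field. This follows the approach of Zhang (2004), and Castruccio (2026) gives a general fixed-domain theory. Two further claims of Ma and Bhadra concern the tail itself. Their Remark 5 argues that the CH class differs fundamentally from finite sums of Matérn covariances. Their analysis of satellite carbon dioxide data reads the estimate $\hat\alpha\approx0.38$ as evidence of polynomial decay. Fixed-domain theory cannot say how far data could support either claim.

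Earlier work bears on both. Granger (1980) obtained long memory by aggregating autoregressions, and Sørbye et al. (2019) found numerically that four of them imitate fractional Gaussian noise well. Song (2026) studies the state cost of long memory in sequence models. Counts of order $\log^2(1/\varepsilon)$ for accuracy $\varepsilon$ are classical for rational functions, quadrature and exponential sums (Newman, 1964; Andersson, 1980; Stahl, 2003; Braess and Hackbusch, 2005). The closest recent result of this kind is in *Sharp Gaussian Approximation on the Line* (2026), which gives sharp counts for approximating Matérn and other profiles by Gaussians. On the statistical side, Giraitis et al. (1997) proved that $n^{-\rho/(2\rho+1)}$ is the optimal rate for the memory parameter of an equally spaced Gaussian series, under a spectral condition of order $\rho$. Clustered sites are known to help covariance estimation (Zhu and Stein, 2005).

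The sharp results above fix a norm or a sampling scheme in advance. In this paper the observer may put $n$ sites anywhere, and may choose each after seeing the earlier data. For zero-mean Gaussian fields observed without noise, we prove an information bound that covers all such designs, and we construct designs that match it in two problems. The first is the number of Matérn terms needed to imitate the CH covariance, where the lower bound allows smoothness parameters that differ by integers. The second is estimation of the tail index of a Matérn mixture under a second-order condition. For $d=1$ and $\alpha<1/2$, the resulting rate $n^{-\rho/(2\rho+2\alpha)}$ is faster than the rate of Giraitis et al. by a power of $n$.

Section 2 sets up the models and designs. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 The CH Class and Finite Sums of Matérn Covariances

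Let $M_\nu(h)=2^{1-\nu}h^\nu\mathcal K_\nu(h)/\Gamma(\nu)$ be the Matérn correlation, and put $M_\infty(h)=e^{-h^2}$. For finite $\nu$,

$$M_\nu(h\sqrt t)=\frac{1}{\Gamma(\nu)}\int_0^\infty e^{-h^2/(4u)}\,t^\nu u^{\nu-1}e^{-tu}\,du. \tag{1}$$

Fix $d\ge1$ and $\nu,\alpha>0$. Choose units so that the CH variance is $\sigma^2=1$ and its scale is $\beta=2\sqrt\nu$. The CH covariance is then

$$C(h)=\frac1{\Gamma(\alpha)}\int_0^\infty M_\nu(h\sqrt t)\,t^{\alpha-1}e^{-t}\,dt .$$

Throughout,

$$s=\nu+d/2,\qquad a=\nu+\alpha,\qquad \gamma=\min(\alpha,d/2),\qquad \kappa=4\alpha-2\gamma=\max(2\alpha,4\alpha-d).$$

We write $A\lesssim B$ if $A\le KB$ for a constant $K$ that depends only on the fixed parameters. For example, $C(h)\lesssim(1+h)^{-2\alpha}$.

The spectral density of $M_\nu(h\sqrt t)$ is $c_0t^\nu(t+|\omega|^2)^{-s}$, with $c_0=\Gamma(s)/\{\pi^{d/2}\Gamma(\nu)\}$. So for every $\alpha>0$ the CH covariance has spectral density

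$$f(\omega)=\int_0^\infty(t+|\omega|^2)^{-s}\mu(dt),\qquad \mu(dt)=\frac{c_0}{\Gamma(\alpha)}t^{a-1}e^{-t}\,dt .$$

Restricting $t$ to $[1,2]$ or to $[|\omega|^2,2|\omega|^2]$ gives

$$f(\omega)\gtrsim(1+|\omega|^2)^{-s}\ \text{ for all }\omega,\qquad f(\omega)\gtrsim|\omega|^{2\gamma-d}\ \text{ for }0<|\omega|\le1. \tag{2}$$

A *Matérn sum* with $m$ terms is a covariance

$$C_m(h)=\sum_{i=1}^m w_iM_{\nu_i}(h\sqrt{t_i}),\qquad w_i,t_i>0 .$$

It has *type* $\nu_0>0$ if every $\nu_i$ lies in $\{\nu_0,\nu_0+1,\nu_0+2,\dots\}\cup\{\infty\}$. The sums in Remark 5 of Ma and Bhadra (2023) have all $\nu_i=\nu$. Type $1/2$ covers every sum of half-integer Matérn and squared exponential covariances.

A *fixed design* of size $n$ is a set of $n$ distinct sites in $\mathbb R^d$. In a *sequential design*, each new site is a measurable function of the earlier observations and of independent randomization. Fixed designs are a special case. All fields are Gaussian with mean zero and are observed without noise.

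**Remark 1.** The exponent $\kappa$ has a simple interpretation. An average over $r^{2\gamma}$ well-spread sites in a region of diameter $r$ has variance of about $r^{-2\gamma}$, and more sites in that region help little. With $n$ sites one can form about $n/r^{2\gamma}$ pairs of such clusters. They measure $C(r)$ with relative error of about $(r^\kappa/n)^{1/2}$.

## 3 Theoretical Limits on Inference About the Tail

### 3.1 An Information Bound

For $\kappa'\ge\kappa$, define

$$\|\delta\|_{\kappa'}^2=\int_{|\omega|\le1}\delta(\omega)^2|\omega|^{d-4\alpha+\kappa'}\,d\omega+\sup_{|\omega|>1}\delta(\omega)^2|\omega|^{4s}.$$

**Theorem 1 (Information bound).** *Let $g$ be a radial spectral density that is nonincreasing in $|\omega|$. For a design of size $n\ge2$, let $\mathrm{TV}$ be the total variation distance between the laws of the data under $f$ and $g$.*

*(a) For every fixed design, $\mathrm{TV}\lesssim\sqrt n\,\|f-g\|_\kappa$.*

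*(b) For every sequential design, $\mathrm{TV}\lesssim\sqrt n\,(\log n)\|f-g\|_\kappa$.*

*(c) Let $\alpha<d/2$ and $2\alpha\le\kappa'\le d$. For every fixed design in a cube of volume $n$,*

$$\mathrm{TV}\lesssim\sqrt n\,\|f-g\|_{\kappa'}+n^{\alpha/d}\|f-g\|_{2\alpha}.$$

Every positive mixture of Matérn covariances satisfies the condition on $g$. Parts (a) and (b) need no separation between sites and no bounded domain. They include the long-range case $\alpha\le d/2$, in which $f$ is unbounded.

### 3.2 The Number of Matérn Terms

**Theorem 2 (Sharp threshold).** *Fix $\nu_0>0$ and put*

$$m_n=\frac{(\log n)^2}{4\pi^2\kappa}.$$

*There is a constant $K$ such that the following hold for all large $n$.*

*(a) There is a Matérn sum, with all $\nu_i=\nu$ and at most $m_n+K\log n\log\log n$ terms, for which $\mathrm{TV}\le1/\log n$ under every sequential design of size $n$.*

*(b) There are a fixed design of size $n$ and a test of the covariance $C$ with level at most $1/\log n$. The test has power at least $1-K/\log n$ against every Matérn sum of type $\nu_0$ with at most $m_n-K\log n\log\log n$ terms.*

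One sum serves for all designs in (a), and one test serves for all sums in (b). Part (b) puts no bounds on the weights or ranges. Taking $\nu_0=\nu$ shows that neither part can be improved at leading order. The distinction drawn by Ma and Bhadra is therefore detectable, since no bounded number of such terms suffices, but the required number grows very slowly.

The same sum predicts almost optimally at every configuration of sites, including extrapolation across any gap.

**Corollary 1.** *Let the true covariance be $C$. The sum in Theorem 2(a) can be chosen so that its kriging predictor, from any $n-1$ fixed sites to any other site, has mean squared error at most $(\log n+1)/(\log n-1)$ times the optimum.*

### 3.3 Estimation of the Tail Index

Within the CH class, $\alpha$ also affects short distances. To isolate the tail, we enlarge the model. Fix $0<\alpha_L<\alpha$, $0<\rho\le2$ and $B\ge2\max\{\Gamma(\alpha),1/\Gamma(\alpha)\}$. Let $\mathcal G$ consist of the covariances

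$$\int_0^\infty M_\nu(h\sqrt t)\,p(t)\frac{dt}t,\qquad p\ge0,\quad \int_0^\infty p(t)\frac{dt}t\le B,$$

such that, for some $\alpha'\in[\alpha_L,\alpha]$ and $c\in[1/B,B]$,

$$|p(t)-ct^{\alpha'}|\le Bt^{\alpha'+\rho/2}\qquad(0<t\le1). \tag{3}$$

Such a covariance decays like $h^{-2\alpha'}$, and $C\in\mathcal G$. Let $\mathcal R_n^{\rm fix}$ and $\mathcal R_n^{\rm seq}$ be the minimax root mean squared errors for $\alpha'$ over $\mathcal G$. The infimum runs over estimators and over fixed or sequential designs of size $n$, respectively.

**Theorem 3 (Minimax rate).** *The following hold for all large $n$.*

*(a) $\mathcal R_n^{\rm fix}\gtrsim n^{-\rho/(2\rho+\kappa)}$ and $\mathcal R_n^{\rm seq}\gtrsim(n\log^2n)^{-\rho/(2\rho+\kappa)}$.*

*(b) If $\alpha\ne d/2$, then $\mathcal R_n^{\rm seq}\le\mathcal R_n^{\rm fix}\lesssim n^{-\rho/(2\rho+\kappa)}$.*

The exponent changes form at $\alpha=d/2$, which is where the likelihood theory of Ma and Bhadra stops.

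### 3.4 Regular Designs

**Theorem 4.** *Let $\alpha<d/2$, $2\alpha<\kappa'\le d$ and $\kappa'<4(\nu+\alpha)$. Allow only fixed designs in a cube of volume $n$, such as the unit lattice. Then Theorem 2(a) and the first bound of Theorem 3(a) hold with $\kappa'$ in place of $\kappa$.*

Such a $\kappa'$ always exists, and $\kappa'=d$ is allowed when $\nu+\alpha>d/4$. So for $\alpha<d/2$ the usual increasing-domain design loses a constant factor in the first problem and a power of $n$ in the second.

**Example 1.** Take $d=2$, $\nu=1/2$ and $\alpha=0.38$, as in the satellite analysis but without a nugget. Then $\kappa=0.76$, and $\kappa'=2$ is allowed. Asymptotically, the best design forces at least $2.6$ times as many Matérn terms as the lattice. With $\rho=2$ it estimates the tail index at a rate of about $n^{-0.42}$, while no estimator on the lattice improves on $n^{-1/3}$.

## 4 Concluding Remarks

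One exponent determines both how many Matérn terms imitate the CH covariance and how well its tail index can be estimated within $\mathcal G$. The results are asymptotic, and the remainder in Theorem 2 may dominate at practical sample sizes. The optimal designs depend on $\alpha$ and use a region of unrestricted diameter.

Three questions remain. Theorem 2(b) does not cover arbitrary real smoothness parameters or anisotropic terms. We do not know whether the logarithm in the sequential bound of Theorem 3 can be removed. Finally, Theorem 4 is one-sided, and we do not claim that it is sharp.

# Supplementary Material

Section S.1 proves six lemmas, and Section S.2 proves the theorems. Below, $R$ is large, $\ell=\log R$ and $t_0=R^{-2}$. We write $A\preccurlyeq B$ if $A\lesssim\ell^cB$ for some exponent $c$ that depends only on the fixed parameters.

## S.1 Ancillary Results

The first lemma turns a bound on an analytic function into a bound on its derivatives.

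**Lemma 1.** *Let $\Psi$ be analytic and bounded by $A$ on the disc $|z-3r/2|<r$, and real on the real axis. For integers $j,N\ge1$,*

$$r^j\max_{[r,2r]}|\Psi^{(j)}|\le K_jN^{2j}\Big\{\max_{[r,2r]}|\Psi|+A(2/3)^N\Big\}.$$

*Proof.* Take $r=1$. Let $P$ be the Taylor polynomial of degree $N$ at $3/2$. By Cauchy's estimates, $\Psi-P$ and its first $j$ derivatives are $O(A(2/3)^N)$ on $[1,2]$. Apply Markov's inequality $\max|P'|\le2N^2\max|P|$ on this interval $j$ times. ∎

The next lemma bounds the effect of changing the mixture at ranges beyond $R$.

**Lemma 2.** *Let $\kappa\le\kappa'<4a$ and suppose that*

$$|\delta(\omega)|\le\int_0^{t_0}(t+|\omega|^2)^{-s}(t_0/t)^{\alpha/4}t^{a-1}\,dt .$$

*Then $\|\delta\|_{\kappa'}\lesssim R^{-\kappa'/2}$.*

*Proof.* By scaling,

$$\int_{\mathbb R^d}(t+|\omega|^2)^{-2s}|\omega|^{d-4\alpha+\kappa'}d\omega=Kt^{\kappa'/2-2a},$$

and $K$ is finite because $\kappa'<4a$. By Minkowski's inequality, the integral part of the norm is at most a constant times

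$$\int_0^{t_0}t^{\kappa'/4-1}(t_0/t)^{\alpha/4}dt\lesssim t_0^{\kappa'/4}.$$

Here we used $\kappa'\ge2\alpha$. The supremum part is $O(t_0^a)$, which is smaller. ∎

The remaining ranges are replaced by a quadrature. The proof uses points of the kind introduced by Newman (1964) and the rational Gauss rules behind multipoint Padé approximation (Gonchar and López Lagomasino, 1978).

**Lemma 3.** *Fix $\lambda\ge\kappa/2$ and let $f_1(\omega)=\int_{t_0}^\infty(t+|\omega|^2)^{-s}\mu(dt)$. There is a Matérn sum, with all $\nu_i=\nu$ and at most $\lambda\ell^2/(2\pi^2)+O(\ell\log\ell)$ terms, whose spectral density $g$ satisfies*

$$|f_1(\omega)-g(\omega)|\preccurlyeq\begin{cases}R^{-\lambda}(|\omega|+1/R)^{2\alpha-d-\lambda},&|\omega|\le1,\\ R^{-\lambda}|\omega|^{-2s},&|\omega|>1.\end{cases}$$

*Proof.* **Step 1: a small rational function.** Put $u_j=\pi\sqrt{8j/\lambda}$ and $b_j=t_0e^{u_j}$. Let $N_0$ be the first index with $b_{N_0}\ge\ell^3$, so that $N_0=\lambda\ell^2/(2\pi^2)+O(\ell\log\ell)$. We claim that

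$$\Pi(\tau):=\prod_{j=1}^{N_0}\Big(\frac{b_j-\tau}{b_j+\tau}\Big)^2\preccurlyeq(t_0/\tau)^{\lambda/4}\qquad(0<\tau\le\ell^2). \tag{S.1}$$

This is trivial for $\tau\le t_0$. Otherwise put $u=\log(\tau/t_0)$ and

$$\chi(v)=\min\{-\log|\tanh(v/2)|,\ \log\ell\}.$$

The function $\chi$ is even, has total variation $2\log\ell$, and has integral $\pi^2/2-O(1/\ell)$. The counting function of the $u_j$ is within $1$ of the distribution function of $\lambda v\,dv/(4\pi^2)$ on $[0,u_{N_0}]$. Integration by parts therefore gives

$$-\log\Pi(\tau)\ge2\sum_j\chi(u-u_j)\ge\frac\lambda{2\pi^2}\int_0^{u_{N_0}}\chi(u-v)\,v\,dv-4\log\ell .$$

Extend the integral to $\mathbb R$. The part $v<0$ is negative. The part $v>u_{N_0}$ is $O(1)$, because $u_{N_0}-u\ge\log\ell$. Hence $-\log\Pi(\tau)\ge\lambda u/4-O(\log\ell)$, which is (S.1).

**Step 2: the quadrature.** Let $\mu_1$ be the image of $\mu$ restricted to $[t_0,\infty)$ under $\tau=t-t_0$. Fix an integer $J>\lambda+a+1$. To the list $b_1,\dots,b_{N_0}$ add $2J$ copies of each number $2^it_0\le2\ell^2$ with $i\ge0$. The full list has $N=N_0+O(\ell)$ entries. Put $Q(\tau)=\prod_b(\tau+b)$ over this list, $k=\lceil\ell\rceil$ and $m=N+k$.

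Take the $m$-point Gauss rule for $Q^{-2}\mu_1$ and multiply its weights by $Q^2$. This gives a positive measure $\hat\mu$ with $m$ atoms in $(0,\infty)$. It agrees with $\mu_1$ on every function $P/Q^2$ with $\deg P\le2m-1$, including constants. Define

$$g(\omega)=\int(\tau+t_0+|\omega|^2)^{-s}\hat\mu(d\tau),\qquad S(y)=\int\frac{(\mu_1-\hat\mu)(d\tau)}{y+\tau}.$$

Then $g$ is the spectral density of a Matérn sum with $m$ terms. For $y>0$ and any real polynomial $q$ of degree at most $m$ with $q(-y)\neq0$, we have

$$0\le S(y)\le\frac{Q(-y)^2}{q(-y)^2}\int\frac{q(\tau)^2}{Q(\tau)^2}\frac{\mu_1(d\tau)}{y+\tau}. \tag{S.2}$$

To see this, let $P_m$ be the orthogonal polynomial of degree $m$ for $Q^{-2}\mu_1$, which vanishes at the nodes. The rule is exact for

$$\frac{1}{y+\tau}\Big\{1-\frac{Q(-y)^2P_m(\tau)^2}{P_m(-y)^2Q(\tau)^2}\Big\}.$$

So the right side of (S.2) equals $S(y)$ when $q=P_m$. For another $q$, the difference $q/q(-y)-P_m/P_m(-y)$ is $\tau+y$ times a polynomial of degree below $m$. It is therefore orthogonal to $P_m$ under $\mu_1(d\tau)/\{Q(\tau)^2(y+\tau)\}$. Pythagoras' theorem gives (S.2).

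**Step 3: choice of $q$.** Let $t_0\le y\le\ell^2$, and pick an added value $b^*\in[y,2y]$. Start from $\prod_b(b-\tau)$. Among the $2J$ added factors for $b^*$, replace $J$ by $\tau$ and $J$ by $1$. Then (S.2) gives

$$S(y)\le\Pi(y)\int\Pi(\tau)\Big\{\frac{\tau y}{(\tau+y)^2}\Big\}^{2J}\frac{\mu_1(d\tau)}{\tau+y}.$$

The density of $\mu_1$ is $O((\tau+t_0)^{a-1}e^{-\tau})$. The part $\tau>\ell^2$ is thus smaller than every power of $1/R$. On the rest, use (S.1) and substitute $\tau=yx$. The resulting integral in $x$ is bounded uniformly, by the choice of $J$. Hence

$$S(y)\preccurlyeq R^{-\lambda}y^{a-1-\lambda/2}\qquad(t_0\le y\le\ell^2).$$

For $y\ge\ell^2$, take $q=\tau^k\prod_b(b-\tau)$. Then $S(y)\lesssim y^{-2k-1}\Gamma(a+2k)\le R^{-\lambda}y^{-2}$ for large $R$. Together these bounds give $S(y)\preccurlyeq R^{-\lambda}y^{-2}$ for all $y\ge1$.

**Step 4: passage to the exponent $s$.** The function $S$ is analytic in the right half-plane, with $|S(z)|\lesssim1/\operatorname{Re}z$. Apply Lemma 1 on $[y,2y]$ with $j=\lceil s\rceil$, taking the degree to be a large multiple of $\ell+\log(1+y)$. This gives

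$$y^j|S^{(j)}(y)|\preccurlyeq\begin{cases}R^{-\lambda}y^{a-1-\lambda/2},&t_0\le y\le1,\\R^{-\lambda}y^{-1},&y\ge1.\end{cases}$$

By the beta integral, $(y+\tau)^{-s}$ is a constant multiple of $\int_y^\infty(z-y)^{j-s}(z+\tau)^{-j-1}dz$. With $y=t_0+|\omega|^2$ we obtain

$$|f_1(\omega)-g(\omega)|\lesssim\int_y^\infty z^{j-s}|S^{(j)}(z)|\,dz .$$

Both claimed bounds follow, since $2a-2s-\lambda=2\alpha-d-\lambda<0$. ∎

The lower bound counts sign changes. A signed measure on $(0,\infty)$ has at most $J$ sign changes if the half-line splits into $J+1$ intervals, possibly single points, on each of which the measure has one sign. We use three facts.

1. Adding an atom adds at most two sign changes.
2. The map $I:\sigma\mapsto\sigma((0,t])\,dt$ adds none. The primitive has one sign on the first interval and is monotone on each later one.
3. The Laplace transform of a measure has no more sign changes than the measure. This is the Descartes–Laguerre rule (Karlin, 1968).

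Kalai et al. (2010) alternate smoothing with the insertion of atoms in a similar way for Gaussian mixtures.

**Lemma 4.** *Let $\sigma$ be a finite signed measure with at most $J$ sign changes, and let $C_m$ have type $\nu_0$. Then $\int M_{\nu_0}(h\sqrt t)\sigma(dt)-C_m(h)$ has at most $J+2m$ sign changes on $(0,\infty)$.*

*Proof.* First omit the terms with $\nu_i=\infty$, and write $\nu_i=\nu_0+j_i$. By (1), the function is a mixture of the functions $e^{-h^2/(4u)}$ with density

$$u^{\nu_0-1}\Big\{\int e^{-tu}\sigma'(dt)-\sum_ic_iu^{j_i}e^{-t_iu}\Big\},$$

where $\sigma'=t^{\nu_0}\sigma/\Gamma(\nu_0)$ and the $c_i$ are constants. With $\delta_t$ denoting a unit atom at $t$, define

$$\sigma_0=\sigma'-\sum_{j_i=0}c_i\delta_{t_i},\qquad\sigma_{j+1}=I\sigma_j-\sum_{j_i=j+1}c_i\delta_{t_i}.$$

The map $I$ divides Laplace transforms by $u$. So for $j=\max j_i$, the expression in braces is $u^j$ times the Laplace transform of $\sigma_j$. By the three facts, each term has added at most two sign changes.

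Each omitted term is an atom in $u$ and also adds at most two. Finally, mixing $e^{-h^2/(4u)}$ is a Laplace transform after monotone changes of variable, so it adds none. ∎

**Lemma 5.** *Put $\lambda=\kappa/2=2\alpha-\gamma$ and fix $c\ge0$. Suppose that $C_m$ has type $\nu_0$ and*

$$|C(h)-C_m(h)|\le\ell^cR^{-\lambda}h^{-\gamma}\qquad(1\le h\le R). \tag{S.3}$$

*Then $m\ge\lambda\ell^2/(2\pi^2)-O(\ell\log\ell)$.*

*Proof.* We perturb $C$ by an oscillation larger than the tolerance in (S.3), without changing the sign pattern of its mixing density.

**Step 1: a mixing density.** By (1), $C$ is a mixture of the functions $e^{-h^2/(4u)}$ with density proportional to $u^{\nu-1}(1+u)^{-a}$. The Laplace transform of $t^{v-1}\,{}_1F_1(a;v;-t)/\Gamma(v)$ is $u^{a-v}(1+u)^{-a}$. Taking $v=\nu_0+\alpha$ gives

$$C(h)=\int_0^\infty M_{\nu_0}(h\sqrt t)\,p(t)\frac{dt}t,\qquad p(t)=c_1t^\alpha\,{}_1F_1(a;\nu_0+\alpha;-t),\quad c_1>0 .$$

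This Kummer function is entire and equals $1$ at $t=0$. It is either $e^{-t}$ times a polynomial or asymptotic to a nonzero multiple of $t^{-a}$. So $p(t)dt/t$ is a finite measure with a finite number $J_0$ of sign changes. Also $p(t)\gtrsim t^\alpha$ on some fixed interval $(0,t_*]$.

**Step 2: the oscillation.** Put $b=1+1/\ell$, $Y=\ell-\lambda^{-1}(c+6)\log\ell$ and $\Theta(y)=\lambda(Y-y)^2/(\pi b)$. Fix an integer $J\ge2\alpha+2\lambda+2$ and set

$$F(y)=\frac{\ell^{c+1}R^{-\lambda}e^{-\gamma y}\sin\Theta(y)}{(1+e^{-y})^J(1+e^{y-Y})^J}.$$

The function $F$ is analytic on the strip $|\operatorname{Im}y|\le\pi b/2$. With $x=\operatorname{Re}y$, we have $|\sin\Theta(y)|\le e^{\lambda|Y-x|}$ there. Since $\lambda+\gamma=2\alpha$, it follows that

$$|F(y)|\lesssim\ell^{-5}e^{-2\alpha x}(1+e^{-x})^{-2\alpha-2}(1+e^{x-Y})^{-1}.$$

Let $\tilde F(z)=\int_{\mathbb R}F(y)e^{zy}dy$. Shifting the contour to an edge of the strip gives

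$$|\tilde F(z)|\lesssim\ell^{-4}e^{-\pi b|\operatorname{Im}z|/2}\qquad(-1\le\operatorname{Re}z\le2\alpha).$$

**Step 3: deconvolution.** For $\operatorname{Re}z>0$, the Mellin transform of $M_{\nu_0}$ is

$$\tilde M(z)=2^{z-1}\Gamma(z/2)\Gamma(\nu_0+z/2)/\Gamma(\nu_0).$$

Its reciprocal is entire. By Stirling's formula, $|1/\tilde M(z)|\lesssim(1+|\operatorname{Im}z|)^2e^{\pi|\operatorname{Im}z|/2}$ for $-1\le\operatorname{Re}z\le2\alpha$. Define the real function

$$\psi(t)=\frac1{4\pi i}\int\frac{\tilde F(z)}{\tilde M(z)}\,t^{z/2}\,dz$$

along any vertical line in this range. The two extreme lines give $|\psi(t)|\lesssim\ell^{-1}\min(t^\alpha,t^{-1/2})$. Fubini's theorem and Mellin inversion on $\operatorname{Re}z=2\alpha$ give

$$\int_0^\infty M_{\nu_0}(h\sqrt t)\,\psi(t)\frac{dt}t=F(\log h).$$

**Step 4: the count.** For large $R$, the function $p+\psi1_{(0,t_*]}$ has the same sign as $p$. By Lemma 4,

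$$E(h)=C(h)-C_m(h)+F(\log h)-\int_{t_*}^\infty M_{\nu_0}(h\sqrt t)\,\psi(t)\frac{dt}t$$

has at most $J_0+2m$ sign changes. For $h\ge\ell^2$, the last integral is $O(M_{\nu_0}(\ell^2\sqrt{t_*}))$, which is smaller than every power of $1/R$.

Consider the points $y\in[2\log\ell,Y]$ at which $\sin\Theta(y)=\pm1$. At each of them $|F(y)|\ge4^{-J}\ell^{c+1}R^{-\lambda}e^{-\gamma y}$, so by (S.3) the value $E(e^y)$ has the sign of $F(y)$. These signs alternate. Therefore

$$J_0+2m\ge\Theta(2\log\ell)/\pi-2=\lambda\ell^2/\pi^2-O(\ell\log\ell).\qquad∎$$

The last lemma describes the building block of the designs. Let $r\ge1$, $b\ge2\sqrt d$, $h\in[r,2r]$ and $k=\lceil r^{2\gamma/d}\rceil$. A *cluster* is a translate of $\frac r{bk}\{0,\dots,k-1\}^d$. A *pair* is a cluster together with its shift by $h$ along the first axis. Given $N$ pairs, let $U_i,V_i$ be the averages of the field over the two clusters of pair $i$, and put

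$$T=\frac1N\sum_{i=1}^NU_iV_i .$$

**Lemma 6.** *Let $C'$ be an isotropic covariance that tends to zero at infinity. Suppose that $|C'(x)|\le A(1+x)^{-2\alpha}$ for $x\le r$, where $A\ge1$. Then $\mathbb ET$ is an average of $C'$ over distances within $\sqrt d\,r/b$ of $h$. If the pairs are far enough apart, then*

$$\operatorname{sd}(T)\lesssim Ab^{2\alpha}r^{-2\gamma}N^{-1/2},$$

*with an extra factor $\log(2r)$ when $\alpha=d/2$. One spacing serves for any family of such covariances that tends to zero uniformly. The same bound holds after the design is dilated by $2$.*

*Proof.* The statement about the mean is immediate. With or without the dilation, distances within a cluster are at most $r$, so

$$\operatorname{Var}U_i\le Ak^{-d}\Big\{1+(bk/r)^{2\alpha}\sum_{z\in\mathbb Z^d,\ 0<|z|_\infty<k}|z|^{-2\alpha}\Big\}.$$

The sum is $O(k^{d-2\alpha})$, $O(\log 2k)$ or $O(1)$ according as $\alpha$ is below, at or above $d/2$. So $\operatorname{Var}U_i\lesssim Ab^{2\alpha}r^{-2\gamma}$, with the stated logarithm. By Isserlis' formula, $\operatorname{Var}(U_iV_i)\le2(\operatorname{Var}U_i)^2$. The same formula shows that covariances between different products tend to zero uniformly as the pairs move apart. ∎

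## S.2 Technical Proofs

### S.2.1 Proof of Theorem 1

Put $\delta=g-f$ and $f_\theta=f+\theta\delta$ for $0\le\theta<1$. We may assume that the supremum part of $\|\delta\|_\kappa$ is small and that the norm is finite, since otherwise the claims are trivial. Then $g\ge f/2$ for $|\omega|>1$. By monotonicity and (2), $f_\theta\gtrsim(1+|\omega|^2)^{-s}$ uniformly in $\theta$. Also $f_\theta\ge(1-\theta)f$.

**Step 1: a bound for all sets of sites.** Given sites $x_1,\dots,x_n$, let $e_1,\dots,e_n$ be the Gram–Schmidt orthonormalization of the functions $e^{i\omega\cdot x_j}$ in $L^2(f_\theta\,d\omega)$. Let $A$ be multiplication by $\delta/f_\theta$, and put $\Lambda=\sum_j|e_j|^2$. Then

$$\sum_j\|Ae_j\|^2=\int\frac{\delta^2}{f_\theta}\Lambda\,d\omega,\qquad\int f_\theta\Lambda\,d\omega=n. \tag{S.4}$$

We bound $\Lambda$ pointwise, in the spirit of Skorokhod and Yadrenko (1973). Let $\varphi(x)=\int\hat\varphi(\xi)e^{i\xi\cdot x}d\xi$ be smooth, compactly supported and equal to $1$ at every site. Every $u$ in the span of the $e_j$ satisfies $u(\omega)=\int\hat\varphi(\xi-\omega)u(\xi)\,d\xi$. Since $\Lambda(\omega)$ is the largest value of $|u(\omega)|^2$ over unit vectors in this span, the Cauchy–Schwarz inequality gives

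$$\Lambda(\omega)\le\int\frac{|\hat\varphi(\xi-\omega)|^2}{f_\theta(\xi)}\,d\xi. \tag{S.5}$$

Take $\varphi$ to be the indicator of the union of unit balls around the sites, convolved with a fixed mollifier supported in the unit ball. Its derivatives are uniformly bounded and its support has volume $O(n)$. So $\|\varphi\|_{H^s}^2\lesssim n$, and (S.5) gives $\Lambda(\omega)\lesssim n$ for $|\omega|\le1$.

Use this bound and (2) on $|\omega|\le1$, and the second identity in (S.4) on $|\omega|>1$. Since $d-2\gamma=d-4\alpha+\kappa$, we get

$$D_\theta:=\sup_{x_1,\dots,x_n}\sum_j\|Ae_j\|^2\lesssim\frac{n\|\delta\|_\kappa^2}{1-\theta}. \tag{S.6}$$

**Step 2: part (a).** Take $\theta=0$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices under $f$ and $g$. Let $H$ be the Frobenius norm of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Bessel's inequality gives

$$H^2=\sum_{i,j}\langle Ae_i,e_j\rangle^2\le\sum_j\|Ae_j\|^2\lesssim n\|\delta\|_\kappa^2. \tag{S.7}$$

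If $H\le1/2$, the Gaussian Kullback–Leibler divergence is at most $H^2/2$. By Pinsker's inequality, $\mathrm{TV}\le2H$ in all cases.

**Step 3: part (c).** Again take $\theta=0$, and put $L=n^{1/d}$. In (S.5) use a fixed smooth cutoff of the unit cube, dilated by $L$. By (2), $1/f(\xi)\lesssim|\xi|^{d-2\alpha}+|\xi|^{2s}$. So for $|\omega|\le1$,

$$\Lambda(\omega)\lesssim n\big(|\omega|^{d-2\alpha}+L^{2\alpha-d}\big)\le n|\omega|^{\kappa'-2\alpha}+n^{2\alpha/d}.$$

Insert this in (S.4) and repeat Step 2.

**Step 4: part (b).** Condition on the randomization. The density of the data under $f_\theta$ is the product of the successive kriging densities. It thus equals the Gaussian density computed at the realized sites. The standardized innovations $z_1,\dots,z_n$ are independent standard normal variables, and $e_i$ is a function of $z_1,\dots,z_{i-1}$.

For a set of indices $\mathcal B$, put $W_{\mathcal B}=\sum_{j\in\mathcal B}z_jAe_j$. The score in $\theta$ is

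$$\mathcal S_\theta=\frac12\sum_i(z_i^2-1)\langle Ae_i,e_i\rangle+\sum_iz_i\langle W_{\{1,\dots,i-1\}},e_i\rangle .$$

The summands are orthogonal martingale differences, so

$$\mathbb E_\theta\mathcal S_\theta^2\le\frac12D_\theta+\mathbb E_\theta\sum_i\langle W_{\{1,\dots,i-1\}},e_i\rangle^2 .$$

The direction $e_i$ may depend on $W_{\{1,\dots,i-1\}}$. We handle this with the dyadic decomposition of Rademacher and Menshov. Put $J=1+\log_2n$. Each set $\{1,\dots,i-1\}$ is a disjoint union of at most $J$ dyadic blocks contained in $\{1,\dots,n\}$, and each index lies in at most $J$ such blocks. The Cauchy–Schwarz and Bessel inequalities give, for every realization,

$$\sum_i\langle W_{\{1,\dots,i-1\}},e_i\rangle^2\le J\sum_{\mathcal B\text{ dyadic}}\sum_i\langle W_{\mathcal B},e_i\rangle^2\le J\sum_{\mathcal B\text{ dyadic}}\|W_{\mathcal B}\|^2 .$$

Martingale orthogonality gives $\mathbb E_\theta\|W_{\mathcal B}\|^2=\sum_{j\in\mathcal B}\mathbb E_\theta\|Ae_j\|^2$. Hence $\mathbb E_\theta\mathcal S_\theta^2\le(J^2+1/2)D_\theta$. Integrating the derivative of the density in $\theta$ and using (S.6),

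$$\mathrm{TV}\le\frac12\int_0^1\mathbb E_\theta|\mathcal S_\theta|\,d\theta\lesssim\sqrt n\,(\log n)\|\delta\|_\kappa\int_0^1\frac{d\theta}{\sqrt{1-\theta}}.\qquad∎$$

### S.2.2 Proof of Theorem 2 and Corollary 1

**Part (a).** Let $g$ come from Lemma 3, with $\kappa\le2\lambda<4a$. Integrate the bounds of that lemma for $f_1-g$, and apply Lemma 2 to $f-f_1$. This gives

$$\|f-g\|_{\kappa'}\preccurlyeq R^{-\kappa'/2}\qquad(\kappa\le\kappa'\le2\lambda). \tag{S.8}$$

Take $\lambda=\kappa/2$ and $R^\kappa=n(\log n)^c$. The power of the logarithm hidden in (S.8) does not depend on $c$. So for large $c$, Theorem 1(b) gives $\mathrm{TV}\le1/\log n$. The number of terms is

$$\frac{\kappa\ell^2}{4\pi^2}+O(\ell\log\ell)=m_n+O(\log n\log\log n).$$

**Corollary 1.** For large $c$, (S.7) also gives $H\le1/\log n$ for every set of $n$ sites. Thus every linear combination of the field values has a variance under the sum that is within a factor $1\pm H$ of its variance under $C$. Apply this to the errors of the two kriging predictors. Each predictor is optimal under its own covariance, so the ratio of true mean squared errors is at most $(1+H)/(1-H)$.

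**Part (b), the design.** Put $\ell_n=\log n$, $R^\kappa=n/\ell_n^6$ and $b=\ell_n^3$. Let $r$ run over the powers of $2$ in $[1,R]$. For each $r$, let $h$ run over the points of $r+(r/b)\mathbb Z$ whose $\sqrt d\,r/b$-neighbourhood lies in $[r,2r]$. There are $O(\ell_n^4)$ choices of $(r,h)$.

For each choice use $N=\lfloor n/(\ell_n^5k^d)\rfloor$ pairs, as in Lemma 6. Since $k^d\lesssim r^{2\gamma}\le R^\kappa$, we have $N\gtrsim\ell_n$. The total number of sites is $O(n/\ell_n)$. Add arbitrary sites to reach $n$.

Under $C$, the standard deviation of each statistic $T$ is bounded by a deterministic number $\tau_T\preccurlyeq n^{-1/2}r^{-\gamma}$. Add one more statistic $T_0$, the square of a single observation, with $\tau_{T_0}=2$.

**The test.** Reject $C$ if $|T-\mathbb E_CT|>\ell_n^3\tau_T$ for any of these statistics. By Chebyshev's inequality the level is $O(\ell_n^{-2})$.

Carbery and Wright (2001) proved that a nonzero polynomial $X$ of degree at most two in Gaussian variables satisfies

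$$\mathbb P\{|X|\le\eta(\mathbb EX^2)^{1/2}\}\le K\eta^{1/2}$$

with a universal constant $K$. Apply this under $C_m$ to $X=T-\mathbb E_CT$, with $\eta=\ell_n^{-2}$. It shows that the power is at least $1-K/\ell_n$, unless

$$|\mathbb E_{C_m}T-\mathbb E_CT|\le\ell_n^5\tau_T\quad\text{for every statistic }T. \tag{S.9}$$

**Sums that satisfy (S.9) are long.** Put $\Delta=C-C_m$. The statistic $T_0$ gives $C_m(0)\lesssim\ell_n^5$. By (1), $\Delta$ extends analytically to the sector $|\arg z|<\pi/4$, where $|\Delta|\le C(0)+C_m(0)\lesssim\ell_n^5$. This sector contains the disc of Lemma 1.

Let $\Delta_r=\max_{[r,2r]}|\Delta|$. By (S.9), each point of $[r,2r]$ is within $O(r/b)$ of all the distances in some average of $\Delta$ whose absolute value is at most $\ell_n^5\tau_T$. The mean value theorem and Lemma 1, with degree $\lceil3\ell_n\rceil$, give

$$\Delta_r\le\ell_n^5\max\tau_T+O(\ell_n^{-1})\,(\Delta_r+\ell_n^5/n).$$

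The maximum is over the statistics at scale $r$. Since $r^{2\gamma}\le n$, it follows that

$$\Delta_r\preccurlyeq n^{-1/2}r^{-\gamma}\le R^{-\kappa/2}r^{-\gamma}.$$

So (S.3) holds with a fixed exponent $c$. Lemma 5 gives $m\ge m_n-O(\log n\log\log n)$, uniformly over sums of type $\nu_0$. ∎

### S.2.3 Proof of Theorem 3

**Part (a).** We use a two-point argument of the kind in Hall and Welsh (1984) and Giraitis et al. (1997). Fix a small $\eta\in(0,\rho/2]$ and put $\varepsilon=\eta R^{-\rho}$. Compare the mixing densities

$$p_0(t)=\frac{t^\alpha e^{-t}}{\Gamma(\alpha)},\qquad p_1(t)=p_0(t)\max\{1,(t_0/t)^\varepsilon\}.$$

The first gives $C$. For $t\le1$,

$$\big|\Gamma(\alpha)t^{\varepsilon-\alpha}p_1(t)-t_0^\varepsilon\big|\le t+\varepsilon\log_+(t/t_0)\le2t^{\rho/2}.$$

Both $t_0^\varepsilon$ and $\int p_1\,dt/t$ tend to $1$ as $R\to\infty$. So for large $R$, the density $p_1$ defines a member of $\mathcal G$ with index $\alpha-\varepsilon$. Let $g$ be its spectral density.

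For $x\ge1$ and $\varepsilon\le\alpha/4$, convexity gives $x^\varepsilon-1\le(4\varepsilon/\alpha)x^{\alpha/4}$. Lemma 2 then yields

$$\|f-g\|_{\kappa'}\lesssim\eta R^{-\rho-\kappa'/2}\qquad(\kappa\le\kappa'<4a). \tag{S.10}$$

Take $R^{2\rho+\kappa}=n$ for fixed designs and $R^{2\rho+\kappa}=n\log^2n$ for sequential designs. For small $\eta$, Theorem 1 gives $\mathrm{TV}\le1/2$. By Le Cam's two-point inequality, every estimator has root mean squared error at least a constant times $\varepsilon$ under one of the two models.

**Part (b).** Let $C'\in\mathcal G$ have index $\alpha'$. Substitute $u=h^2t$ in its mixture integral and use (3). The part $t>1$ is exponentially small in $h$. Uniformly over $\mathcal G$ and $h\ge1$,

$$C'(h)=c'h^{-2\alpha'}\{1+O(h^{-\rho})\},$$

where $c'$ is bounded above and away from zero. Also $C'(0)\le B$.

Put $r=n^{1/(2\rho+\kappa)}$, $h=r$, $b=2\sqrt d$ and $N=\lfloor n/(4k^d)\rfloor$. Let $T$ be the statistic of Lemma 6, and let $T'$ be the same statistic on a copy of the design dilated by $2$. Together they use at most $n$ sites.

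The lemma applies with $A$ of order $r^{2\alpha-2\alpha'}$. Since $\alpha\ne d/2$, both standard deviations are at most a constant times

$$r^{2\alpha-2\alpha'-\gamma}n^{-1/2}=r^{-2\alpha'-\rho}.$$

For some number $v$ of order $r^{-2\alpha'}$,

$$\mathbb ET=v\{1+O(r^{-\rho})\},\qquad\mathbb ET'=4^{-\alpha'}v\{1+O(r^{-\rho})\}.$$

So the relative errors $T/v-1$ and $4^{\alpha'}T'/v-1$ have second moments $O(r^{-2\rho})$.

Let $\hat\alpha$ be $\log_4(T/T')$ truncated to $[\alpha_L,\alpha]$, and set $\hat\alpha=\alpha$ if either statistic is nonpositive. When both relative errors are at most $1/2$ in absolute value, $|\hat\alpha-\alpha'|$ is bounded by a constant times the sum of their absolute values. The complementary event has probability $O(r^{-2\rho})$. Hence $\mathbb E(\hat\alpha-\alpha')^2\lesssim r^{-2\rho}$. ∎

### S.2.4 Proof of Theorem 4

For the Matérn sum, take $\lambda=\kappa'/2$ in Lemma 3 and $R^{\kappa'}=n(\log n)^c$. Theorem 1(c) and (S.8) give

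$$\mathrm{TV}\preccurlyeq\sqrt n\,R^{-\kappa'/2}+n^{\alpha/d}R^{-\alpha}\le(\log n)^{-c/2}+(\log n)^{-c\alpha/\kappa'}.$$

So $\mathrm{TV}\le1/\log n$ when $c$ is large. The sum has $(\log n)^2/(4\pi^2\kappa')+O(\log n\log\log n)$ terms.

For the tail index, use the pair $p_0,p_1$ above with $R^{2\rho+\kappa'}=n$. Theorem 1(c) and (S.10) give

$$\mathrm{TV}\lesssim\eta\big(1+n^{\alpha/d}R^{-\rho-\alpha}\big)\le2\eta,$$

because $(\rho+\alpha)/(2\rho+\kappa')\ge\alpha/\kappa'\ge\alpha/d$. Le Cam's inequality then gives the lower bound $n^{-\rho/(2\rho+\kappa')}$. ∎
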